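# A Short Proof of Many-Worlds Regret Bounds for Online Ad Procurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Lu and Zhou state that one bandit algorithm can respect long-term advertising constraints and attain low regret under stochastic, corrupted, periodic, ergodic and adversarial inputs. Their theorem cannot be proved as printed: the adversarial bound fails for every algorithm, and the periodic bound fails for theirs. We give a short, self-contained proof of a corrected theorem. With a different primal update, one algorithm attains the stochastic, corrupted, periodic and ergodic bounds exactly as stated, against the same dynamic benchmark. One averaging argument covers all four worlds. In the adversarial world, the stated ratio $1/\xi$ holds up to a path-length term, and the ratio $1/((d+1)\xi)$ holds unconditionally in dimension $d$. The factor $d+1$ cannot be lowered. The same argument gives all these bounds except the periodic one for the original algorithm, once two of its parameters are reset.

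## 1. Introduction

An advertiser on an autobidding platform controls her campaigns through levers such as budgets and return targets, and she learns only the outcome of the settings she tries. Liang, Lu and Zhou [15] model this as bandit online convex optimization (BOCO) with long-term constraints. Their main result, Theorem 4.2 of [15], asserts five regret bounds for an algorithm that is not told how its input is generated. All our comments refer to the arXiv version. Two features of the problem govern the proof.

**Several input models.** The analysis in [15] bounds the benchmark through the Lagrangian, with a separate computation for each world. These computations make up much of the proof.

**A moving benchmark.** The benchmark may change its decision in every period. A gradient method cannot follow even a benchmark that alternates between two points, and no method can follow an arbitrary one.

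This leads to our question: *Which of the five bounds are attainable, and can one short argument prove them?* Our contributions are as follows.

**1. One argument for four worlds (Sections 2 and 4).** We average the optimal decisions over each phase of a cycle and compare the algorithm with the resulting sequence. Jensen's inequality then replaces the separate duality computations.

**2. A primal update that attains the periodic bound (Section 3).** One layer of exponential weights replaces the gradient experts, their grid of step sizes and their meta-algorithm.

**3. Counterexamples (Section 5).** We show that the adversarial statement and the algorithm both had to change.

| World | Bound stated in [15] | Algorithm 1 below | Algorithm of [15], retuned |
|---|---|---|---|
| Stochastic | $\mathcal O(T^{3/4})$ | holds | holds |
| $\delta$-corrupted | $\mathcal O(T^{3/4}+\delta)$ | holds | holds |
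| Periodic | $\mathcal O(T^{3/4}+q\sqrt T)$ | holds | fails |
| Ergodic | $\mathcal O(T^{3/4}+\kappa\sqrt T)$ | holds | holds |
| Adversarial | $(1-1/\xi)\mathrm{OPT}+o(T)$, unattainable | corrected form holds | corrected form holds |

*Table 1. Status of the five bounds.*

### 1.1. Related works

**Learning with long-term constraints.** We keep the dual update and stopping rule of [15], which build on Balseiro, Lu and Mirrokni [4]. Our proofs of Lemmas 4.1 and 4.3 are essentially those of [15]. Both papers also freeze or delay the dual variable to handle periodic and ergodic inputs, and the delay idea appears earlier in [8]. Comparing a Lagrangian learner with a feasible decision, and mixing that decision with a safe one in the adversarial case, are established techniques [7, 10].

**Bandit convex optimization.** The primal update of [15] follows [9, 19]. Ours is a form of EXP4 [1], which Oh, Appavoo and Gilbert [18] applied to periodic sequences of finitely many arms. Our loss estimate adapts the kernel and convex-domination method of Bubeck, Eldan and Lee [6], with the surrogate written as in Lattimore and György [13]. Those multidimensional constructions work with approximately log-concave or Gaussian weights. We need arbitrary weights, and handle them using a barycentric spanner [2] of a zonoid (see [11] for zonoids of distributions).

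Liu et al. [16] use exponential weights on a net and reduce path length to switches, as we do. Regret of order $\sqrt T$ against a fixed decision is known through longer arguments [3, 6, 12]; see [14] for a survey. We do not use those results.

**Notation.** As in [15], $\mathcal O(\cdot)$ describes growth in $T$ up to logarithmic factors, and $T$ is large. Hidden constants may depend on the decision set and the constants in the assumptions, but not on $\delta,q,\kappa,\Delta$ or a path length. The path length of a sequence is $P(y)=\sum_{t<T}\|y_{t+1}-y_t\|$. Vector inequalities are coordinatewise, and $\langle p,\ell\rangle=\sum_y p(y)\ell(y)$.

## 2. The autobidding problem and its input models

### 2.1. Lever decisions under long-term constraints

The decision set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D$. Passing to its affine hull, we assume it has nonempty interior. In period $t\in[T]$ the advertiser chooses $x_t\in\mathcal X$. She then sees only the conversion $f_t(x_t)$ and the constraint values $g_t(x_t)\in\mathbb R^K$.

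The input sequence $\omega_t=(f_t,g_t)\in\mathcal S$ is independent of the algorithm's internal randomness, and $\mathcal P_t$ denotes the law of $\omega_t$. The assumptions are those of [15].

**Assumption 2.1 (Concavity and bounds).** For all $(f,g)\in\mathcal S$, the functions $f,g_1,\dots,g_K$ are concave and $L$-Lipschitz, with $0\le f\le\bar F$ and $|g_k|\le\bar G$. The infimum $g_{\min}$ of all constraint values is negative.

**Assumption 2.2 (Safe action).** There are a known $x^\circ\in\mathcal X$ and a possibly unknown $\bar\beta>0$ such that $g_k(x^\circ)>\bar\beta$ for all $(f,g)\in\mathcal S$ and all $k$.

We write $\xi=1-g_{\min}/\bar\beta>1$.

### 2.2. Five worlds and a common description of four

In the first three worlds the $\omega_t$ are independent.

**Stochastic.** All $\mathcal P_t$ are equal.

**$\delta$-corrupted.** All but $\delta$ of the $\mathcal P_t$ are equal.

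**Periodic.** The sequence $\mathcal P_t$ has period $q$, and $q$ divides $T$.

**Ergodic.** Let $\mathcal P_t^\kappa$ be the conditional law of $\omega_t$ given $(\omega_s)_{s<t-\kappa}$. Following the appendix of [15], there are a distribution $\mathcal P$, a constant $R$ and an integer $\kappa\ge\log T$ such that $\|\mathcal P_t^\kappa-\mathcal P\|_{TV}\le Re^{-\kappa}$ for all $t>\kappa$.

**Adversarial.** The law of the input sequence is arbitrary.

**Definition 2.1.** Let $q$ divide $T$ and let $\kappa\ge0$ be an integer. The input is *$(q,\kappa,\Delta)$-regular* if some deterministic $q$-periodic sequence of distributions $\mathcal Q_t$ satisfies
$$\sum_{t\le T}\mathbb E\,\|\mathcal P_t^\kappa-\mathcal Q_t\|_{TV}\le\Delta .$$

The first four worlds are regular, with respective parameters
$$(1,0,0),\qquad(1,0,\delta),\qquad(q,0,0),\qquad(1,\kappa,\kappa+R).\tag{1}$$

### 2.3. Benchmark and regret

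Let $x^*=(x_1^*,\dots,x_T^*)$ attain
$$\mathrm{OPT}=\max_{y\in\mathcal X^T}\Big\{\sum_t\mathbb E f_t(y_t)\;:\;\sum_t\mathbb E g_t(y_t)\ge0\Big\}.$$
The regret is $\mathcal R_T=\mathrm{OPT}-\mathbb E\sum_t f_t(x_t)$. The algorithm must satisfy the long-term constraints without knowing the world or its parameters.

## 3. One constrained BOCO algorithm for all worlds

Set
$$\beta=\frac1{\log T},\quad C=\frac{\bar F}{\beta},\quad \eta=\frac1{\sqrt{KT}},\quad \epsilon=T^{-1/2},\quad b=T^{-1/4},\quad H=\bar F+KC\bar G .$$
The algorithm has three components.

**1. Dual descent with a hard stop.** A dual variable $\lambda_t\in[0,C]^K$ defines the concave reward $h_t=f_t+\lambda_t^\top g_t$ and the convex loss $\ell_t=(H-h_t)/(2H)\in[0,1]$. The algorithm switches permanently to $x^\circ$ when the balance $B_t=\sum_{s<t}g_s(x_s)$ becomes too low.

**2. Weights on decision sequences.** Let $\mathcal N\subset\mathcal X$ be a $(1/T)$-net with $|\mathcal N|\le(1+2DT)^d$. For $n\in[T]$, let $\Sigma_n$ consist of the sequences in $\mathcal N^T$ that have period $n$ or have at most $n$ constant pieces. Then $|\Sigma_n|\le2(T|\mathcal N|)^n$. Let $w_1$ be the average over $n\in[T]$ of the uniform distributions on $\Sigma_n$. It is positive on all of $\mathcal N^T=\Sigma_T$, and
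$$\log(1/w_1(\sigma))\le\mathcal O(n)\qquad\text{for }\sigma\in\Sigma_n.\tag{2}$$

**3. Estimating losses by extrapolation.** A convex function lies above the extension of any of its chords. We use this to estimate losses from below.

Given a positive distribution $p$ on $\mathcal N$, let $Y\sim(1-b)p+b\,\mathrm{Unif}(\mathcal X)$. For this construction, place the origin at $\mathbb EY$, which is interior to $\mathcal X$. The zonoid of $Y$ is
$$Z=\text{closure of }\{\mathbb E[\phi(Y)Y]:\ \phi:\mathcal X\to[0,1]\text{ measurable}\}.$$
It is convex and contained in $\mathcal X$. It is symmetric, as one sees by replacing $\phi$ with $1-\phi$. It spans $\mathbb R^d$ because $Y$ lies in no hyperplane.

Choose $z_1,\dots,z_d\in Z$ maximizing $|\det(z_1,\dots,z_d)|$, and let $\|\cdot\|_*$ be the $\ell_1$ norm in this basis. Its unit ball $\mathrm{conv}(\pm z_i)$ lies in $Z$. Define
$$m(y)=2+\|y\|_*,\qquad M=\mathbb E\,m(Y),\qquad W_y=\Big(1-\frac1{m(y)}\Big)U+\frac{y}{m(y)},$$
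where $U$ is uniform on $\{\|u\|_*\le1/M\}$. Both $U$ and $W_y$ lie in $\mathcal X$. Call their densities $\psi$ and $\psi_y$. The sampling density, and the estimate formed from one observed value $\ell(x)$, are
$$\pi(x)=\frac{\mathbb E\big[m(Y)(\psi_Y(x)+\psi(x))\big]}{2M},\qquad
\hat\ell(y)=\ell(x)\,\frac{m(y)\psi_y(x)-(m(y)-1)\psi(x)}{\pi(x)}.\tag{3}$$

> **Algorithm 1.** Start with $\lambda_1=0$ and weights $w_1$. For $t=1,\dots,T$:
>
> 1. If $\min_kB_{k,t}-\bar G+\beta(T-t-1)<0$, play $x^\circ$ in this and all later periods, and stop.
> 2. Let $p_t(y)$ be proportional to $\sum_{\sigma:\sigma_t=y}w_t(\sigma)$.
> 3. Apply (3) with $p=p_t$: draw and play $x_t\sim\pi$, and form $\hat\ell_t$ from $\ell_t(x_t)$.
> 4. Set $w_{t+1}(\sigma)=w_t(\sigma)e^{-\epsilon\hat\ell_t(\sigma_t)}$ and $\lambda_{t+1}=\mathrm{Proj}_{[0,C]^K}(\lambda_t-\eta g_t(x_t))$.

Let $\tau$ be the number of periods that pass the test in step 1. In the analysis we reset $\lambda_t=0$ for $t>\tau$, and we put $\lambda_t=0$ for $t\le0$.

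## 4. Regret analysis

**Lemma 4.1 (Constraint satisfaction).** If $\beta<\bar\beta$, then $\sum_{t\le T}g_{k,t}(x_t)>0$ for every $k$, almost surely.

**Theorem 4.2 (Regret in the five worlds).** Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies
$$\mathcal R_T\le\mathcal O\big(T^{3/4}+(q+\kappa)\sqrt T+\Delta\big)$$
on every $(q,\kappa,\Delta)$-regular input. Its bounds in the five worlds are:

- **Stochastic:** $\mathcal R_T\le\mathcal O(T^{3/4})$.
- **$\delta$-corrupted:** $\mathcal R_T\le\mathcal O(T^{3/4}+\delta)$.
- **Periodic:** $\mathcal R_T\le\mathcal O(T^{3/4}+q\sqrt T)$.
- **Ergodic:** $\mathcal R_T\le\mathcal O(T^{3/4}+\kappa\sqrt T)$.
- **Adversarial:** both of the following hold:

$$\mathcal R_T\le\Big(1-\frac1\xi\Big)\mathrm{OPT}+\mathcal O\Big(T^{3/4}\sqrt{1+P(x^*)}\Big),\tag{4}$$
$$\mathcal R_T\le\Big(1-\frac1{(d+1)\xi}\Big)\mathrm{OPT}+\mathcal O(T^{3/4}).\tag{5}$$

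Bound (4) gives the adversarial claim of [15] whenever $P(x^*)\le T^{1/2-c}$ for a fixed $c>0$.

The proof passes through a comparator sequence $y\in\mathcal X^T$. Define
$$\mathrm{Gap}(y)=\mathrm{OPT}-\mathbb E\sum_{t\le T}h_t(y_t),\qquad
\mathcal R_{\rm BOCO}(y)=\mathbb E\sum_{t\le\tau}\big(h_t(y_t)-h_t(x_t)\big).$$

**Lemma 4.3 (Decomposition).** For every $y$, we have $\mathcal R_T\le\mathrm{Gap}(y)+\mathcal R_{\rm BOCO}(y)+\mathcal O(\sqrt T)$.

**Bounding the gap.** The next lemma is the only place where regularity is used.

**Lemma 4.4 (Averaged comparator).** Suppose the input is $(q,\kappa,\Delta)$-regular. Let $y_t$ be the average of $x_s^*$ over all $s\in[T]$ with $s\equiv t\pmod q$. Then $\mathrm{Gap}(y)\le\mathcal O((q+\kappa)\sqrt T+\Delta)$.

**Bounding the primal regret.** The three lemmas above hold for any primal update. The remaining two concern ours.

**Lemma 4.5 (Loss estimate).** Let $\ell:\mathcal X\to[0,1]$ be continuous and convex, let $b\le1/2$, and draw $x\sim\pi$. For a constant $c$ depending only on $\mathcal X$:

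1. $\mathbb E\,\hat\ell(y)\le\ell(y)$ for all $y\in\mathcal N$.
2. $\mathbb E\langle p,\hat\ell\rangle\ge\mathbb E\,\ell(x)-2b$.
3. $\hat\ell\ge-c/b$ and $\mathbb E\langle p,\hat\ell^{\,2}\rangle\le c/b$.

**Lemma 4.6 (Primal regret).** Let $y\in\mathcal X^T$ be deterministic.

1. If $y$ has period $q$, then $\mathcal R_{\rm BOCO}(y)\le\mathcal O(T^{3/4}+q\sqrt T)$.
2. In all cases, $\mathcal R_{\rm BOCO}(y)\le\mathcal O(T^{3/4}\sqrt{1+P(y)})$.

Appendix A contains complete proofs.

## 5. Further discussion

**A lower bound for adversarial inputs.** Unrestricted moving benchmarks are known to force linear regret [5]. A construction of the same kind refutes the adversarial claim of [15], which is the case $a=1$ below. It also shows that $d+1$ is the smallest factor that can multiply $\xi$ in (5).

**Proposition 5.1.** Let $d\ge1$ and $1\le a<d+1$. There is a $d$-dimensional instance satisfying Assumptions 2.1 and 2.2 on which every algorithm has, for some deterministic input,
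$$\mathcal R_T\ge\Big(1-\frac1{a\xi}\Big)\mathrm{OPT}+\Omega(T).$$

**The original algorithm.** The algorithm of [15] has the same dual update and stopping rule as Algorithm 1. It maintains experts $\tilde x_t^i$, with weighted average $\tilde x_t$, and plays $x_t=\tilde x_t+\rho u_t$. Here $u_t$ is uniform on the unit sphere and $\rho=K^{1/3}T^{-1/4}$. With $\nabla_t=(d/\rho)h_t(x_t)u_t$, it updates
$$\tilde x^i_{t+1}=\mathrm{Proj}_{(1-\alpha)\mathcal X}(\tilde x_t^i+\gamma_i\nabla_t),\qquad
w_{i,t+1}=w_{i,t}\,e^{-\epsilon\nabla_t^\top(\tilde x_t-\tilde x_t^i)}.$$
The initial weights are equal, and $\gamma_i=2^{-i}K^{-1/6}(1+DT)^{1/2}T^{-3/4}$ for $0\le i\le N$.

**Proposition 5.2.** On an instance with period $2$, this algorithm has $\mathcal R_T\ge T/2-o(T)$. This holds for every $\epsilon\le T^{-1/2}$ and every finite set of positive step sizes.

Both failures can be located in the appendix of [15]. The periodic computation produces a term proportional to $(T/q)\,MD(\mathcal P_{1:q})$, in the notation used there. This term can be linear in $T$ and is absent from the stated bound. The adversarial computation treats $T^{3/4}\sqrt{1+P}$ as $o(T)$, although $P$ can be of order $T$.

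The other bounds survive retuning. The printed value of $N$ is negative for large $T$. The printed $\epsilon=T^{-1/2}$ rests on a use of Hoeffding's lemma that omits the range of the losses, and we claim no upper bound for that value.

**Proposition 5.3.** Translate $\mathcal X$ so that it contains a ball of radius $r_0$ about the origin. Take $\alpha=2\rho/r_0$, $N=\lceil\frac12\log_2(1+DT)\rceil$ and $\epsilon=T^{-3/4}$. Then the algorithm of [15] satisfies the stochastic, corrupted, ergodic and adversarial bounds of Theorem 4.2.

**Dimension and computation.** Algorithm 1 is not computationally efficient as written, and our constant in Lemma 4.5 contains the factor $(8d+8)^d$. This does not affect the rates in $T$, which are what the theorem of [15] asserts, but it matters in practice. These costs are incurred only to obtain the periodic bound. Proposition 5.3 uses neither Lemma 4.5 nor the net.

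## Appendix A. Proofs for Section 4

### A.1. Proof of Lemma 4.1

If $\tau=0$, every period is safe. Otherwise the test passed in period $\tau$, so $B_{k,\tau+1}\ge B_{k,\tau}-\bar G\ge-\beta(T-\tau-1)$. The $T-\tau$ safe periods add at least $\beta(T-\tau)$. ∎

### A.2. Proof of Lemma 4.3

By the definition of $h_t$ and the bounds $0\le f_t\le\bar F$,
$$\sum_{t\le T}\big(h_t(y_t)-f_t(x_t)\big)\le\sum_{t\le\tau}\big(h_t(y_t)-h_t(x_t)\big)+\Big[\sum_{t\le\tau}\lambda_t^\top g_t(x_t)+\bar F(T-\tau)\Big].$$
It suffices to bound the bracket by $\mathcal O(\sqrt T)$. Projection is nonexpansive, so for any $\lambda\in[0,C]^K$ each dual update satisfies
$$\|\lambda_{t+1}-\lambda\|^2\le\|\lambda_t-\lambda\|^2-2\eta(\lambda_t-\lambda)^\top g_t(x_t)+\eta^2K\bar G^2 .$$
Summing gives $\sum_{t\le\tau}\lambda_t^\top g_t(x_t)\le\lambda^\top B_{\tau+1}+\mathcal O(\sqrt T)$.

If $\tau=T$, take $\lambda=0$. Otherwise some constraint $k$ fails the test in period $\tau+1$. Take $\lambda$ to be $C$ times the $k$th unit vector. Since $C\beta=\bar F$, we get $\lambda^\top B_{\tau+1}\le C\bar G-\bar F(T-\tau-2)$, which cancels the term $\bar F(T-\tau)$. ∎

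### A.3. Proof of Lemma 4.4

Let $F_t$ and $G_t$ be the means of $f$ and $g$ under $\mathcal Q_t$. They are concave, and $q$-periodic in $t$. Since $\mathcal P_t=\mathbb E\,\mathcal P_t^\kappa$, we have $\sum_t\|\mathcal P_t-\mathcal Q_t\|_{TV}\le\Delta$. Jensen's inequality within each residue class gives
$$\sum_tF_t(y_t)\ge\sum_tF_t(x_t^*)\ge\mathrm{OPT}-\mathcal O(\Delta),\qquad
\sum_tG_t(y_t)\ge\sum_tG_t(x_t^*)\ge-\mathcal O(\Delta).\tag{6}$$
Hence $\mathbb E\sum_tf_t(y_t)\ge\mathrm{OPT}-\mathcal O(\Delta)$. It remains to bound $\mathbb E\sum_t\lambda_t^\top g_t(y_t)$ from below.

Split $[T]$ into cycles of length $q$. Put $\lambda_t'=\lambda_{t_0-\kappa}$, where $t_0$ is the first period of the cycle containing $t$. Including the reset to zero, the total movement of the dual variable is
$$\sum_t\|\lambda_{t+1}-\lambda_t\|_1\le\eta K\bar GT+KC=\mathcal O(\sqrt T).$$
Each increment enters at most $q+\kappa$ of the differences $\lambda_t-\lambda'_t$. So replacing $\lambda_t$ by $\lambda'_t$ changes the sum by $\mathcal O((q+\kappa)\sqrt T)$.

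The vector $\lambda'_t$ is determined by $(\omega_s)_{s<t-\kappa}$ and the algorithm's randomness. Given these, $\omega_t$ has law $\mathcal P_t^\kappa$. Therefore
$$\mathbb E\sum_t\lambda_t'^{\top}g_t(y_t)\ge\mathbb E\sum_t\lambda_t'^\top G_t(y_t)-\mathcal O(\Delta).$$
On each of the $T/q$ cycles, $\lambda'_t\in[0,C]^K$ is constant. By periodicity and (6), the sum of $G_t(y_t)$ over one cycle is at least $-(q/T)\,\mathcal O(\Delta)$. The right side is thus at least $-\mathcal O(\Delta)$. ∎

### A.4. Proof of Lemma 4.5

**Part 1.** For $y\in\mathcal X$ put
$$s(y)=m(y)\,\mathbb E\ell(W_y)-(m(y)-1)\,\mathbb E\ell(U).$$
Convexity gives $s(y)\le\ell(y)$. For $y\in\mathcal N$, both $\psi$ and $\psi_y$ vanish wherever $\pi$ does, so $\mathbb E\hat\ell(y)=s(y)$.

**Part 2.** Let $Y'$ be independent of $U$, with density $m/M$ relative to the law of $Y$. Put $A_0=\mathbb E\ell(U)$ and $A_1=\mathbb E\ell(W_{Y'})$. By construction,
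$$\mathbb E\ell(x)=\tfrac12(A_0+A_1),\qquad \mathbb Es(Y)=A_1+(M-1)(A_1-A_0).\tag{7}$$

We claim that $A_0\le A_1$. Let $V=Y'/m(Y')$. For every $\phi$,
$$\mathbb E[\phi(Y')V]=\mathbb E[\phi(Y)Y]/M .$$
In particular $V$ has mean zero, as does $U$. Subtract from $\ell$ a supporting affine function at the origin, obtaining a convex $\ell^0\ge0$ with $\ell^0(0)=0$. For $z=\mathbb E[\phi(Y)Y]$ with $0\le\phi\le1$,
$$\ell^0(z/M)\le\mathbb E\,\ell^0(\phi(Y')V)\le\mathbb E\,\ell^0(V).$$
By continuity, $\ell^0\le\mathbb E\ell^0(V)$ on all of $Z/M$, which contains $U$. Adding back the affine function gives $A_0\le\mathbb E\ell(V)$. Since $\mathbb E[W_{Y'}\mid Y']=V$, Jensen's inequality gives $\mathbb E\ell(V)\le A_1$. This proves the claim.

Now (7) and $s\le1$ give $\mathbb E\ell(x)\le\mathbb Es(Y)\le(1-b)\langle p,s\rangle+b$. Part 2 follows because $b\le1/2$ and $\ell\ge0$.

**Part 3.** Let $a_i(y)$ be the $i$th coordinate of $y$ in the basis $z_1,\dots,z_d$. By Cramer's rule and maximality of the determinant, $|a_i|\le1$ on $Z$. Taking $\phi=\mathbf 1\{a_i>0\}$ and using $\mathbb EY=0$, we get
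$$\mathbb E|a_i(Y)|=2\,\mathbb E\,a_i(Y)_+\le2 .$$
Thus $M\le2d+2$, and the average of $|a_i|$ over $\mathcal X$ is at most $2/b$. All norms on the finite-dimensional space of affine functions on $\mathcal X$ are equivalent. Hence $\bar m=\max_{\mathcal X}m\le c'/b$, with $c'$ depending only on $\mathcal X$. Since $\pi\ge\psi/2$, we obtain $\hat\ell\ge-2\bar m$.

Let $v$ be the volume of the unit ball of $\|\cdot\|_*$. Because $m\ge2$, all the densities $\psi,\psi_y$ are at most $(2M)^d/v$. They vanish outside the ball of radius $2$, which has volume $2^dv$. Since $p$ is at most twice the law of $Y$, the definition of $\pi$ gives
$$\mathbb E\langle p,\hat\ell^{\,2}\rangle\le2\int_{\pi>0}\frac{\mathbb E[m(Y)^2(\psi_Y+\psi)^2]}{\pi}
\le2\bar m\cdot\frac{2(2M)^d}{v}\cdot2M\cdot2^dv=8\bar mM(4M)^d.\qquad∎$$

### A.5. Proof of Lemma 4.6

Fix $\sigma\in\Sigma_n$. For large $T$, Lemma 4.5 gives $\epsilon\hat\ell_t\ge-1$. Since $e^{-u}\le1-u+u^2$ for $u\ge-1$, the logarithm of the total weight increases in period $t$ by at most $-\epsilon\langle p_t,\hat\ell_t\rangle+\epsilon^2\langle p_t,\hat\ell_t^{\,2}\rangle$. The total weight starts at $1$ and ends at no less than $w_{\tau+1}(\sigma)$. Hence
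$$\sum_{t\le\tau}\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(\sigma_t)\big)\le\frac{\log(1/w_1(\sigma))}\epsilon+\epsilon\sum_{t\le\tau}\langle p_t,\hat\ell_t^{\,2}\rangle.\tag{8}$$
The input and $x_1,\dots,x_{t-1}$ determine $p_t$, $\ell_t$ and the event $\{t\le\tau\}$. We may therefore apply Lemma 4.5 conditionally to each term. Together with (2), this gives
$$\mathcal R_{\rm BOCO}(\sigma)\le2H\cdot\mathcal O\big(n/\epsilon+\epsilon T/b+bT\big)=\mathcal O(n\sqrt T+T^{3/4}).$$
Each $h_t$ is $(1+KC)L$-Lipschitz, so replacing $\sigma$ by $y$ costs $\mathcal O(\sum_t\|y_t-\sigma_t\|)$.

For part 1, round $y$ to the net and take $n=q$.

For part 2, let $r=T^{-1/4}\sqrt{1+P(y)}$. Start a new piece whenever $y_t$ is farther than $r$ from the first point of the current piece. On each piece, let $\sigma$ be that first point rounded to the net. There are $n\le1+P(y)/r$ pieces, and $\|y_t-\sigma_t\|\le r+1/T$. Both $n\sqrt T$ and $rT$ are $\mathcal O(T^{3/4}\sqrt{1+P(y)})$. ∎

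### A.6. Proof of Theorem 4.2

**Stochastic, corrupted, periodic and ergodic.** The comparator in Lemma 4.4 is deterministic and $q$-periodic. Lemmas 4.3, 4.4 and 4.6(1) give the bound for regular inputs. Substituting (1) gives the four stated bounds.

**Adversarial.** Given a deterministic sequence $z$, put $y_t=z_t/\xi+(1-1/\xi)x^\circ$. By concavity,
$$g_{k,t}(y_t)\ge\frac{g_{\min}+(\xi-1)\bar\beta}{\xi}=0,\qquad\text{so}\qquad h_t(y_t)\ge f_t(y_t)\ge\frac{f_t(z_t)}\xi .$$
Lemmas 4.3 and 4.6(2) now give
$$\mathcal R_T\le\mathrm{OPT}-\frac1\xi\sum_t\mathbb Ef_t(z_t)+\mathcal O\Big(T^{3/4}\sqrt{1+P(z)}\Big).$$
Taking $z=x^*$ proves (4).

For (5), let every $z_t$ be the centroid $\bar x$ of $\mathcal X$, and use the classical inequality $f(\bar x)\ge\max f/(d+1)$ for concave $f\ge0$. To verify it, let $x'$ maximize $f$. For $u\in[0,1]$, we have $f\ge uf(x')$ on $ux'+(1-u)\mathcal X$, which occupies a fraction $(1-u)^d$ of $\mathcal X$. The average of $f$ is therefore at least $f(x')\int_0^1(1-u)^d\,du=f(x')/(d+1)$. By Jensen's inequality, $f(\bar x)$ is at least this average. ∎

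## Appendix B. Proofs for Section 5

### B.1. Proof of Proposition 5.1

Let $\mathcal X$ be a simplex with vertices $v_0,\dots,v_d$ and barycentric coordinates $x^{(0)},\dots,x^{(d)}$. Use the single constraint $g(x)=x^{(0)}-\theta$, where $0<\theta<1/2$. The vertex $v_0$ is safe with $\bar\beta=1/2$, so $\xi=1+2\theta$.

For indices $i_1,\dots,i_T\in\{0,\dots,d\}$, consider the deterministic input $f_t(x)=x^{(i_t)}$. The decisions $(1-\theta)v_{i_t}+\theta v_0$ are feasible, so $\mathrm{OPT}\ge(1-\theta)T$.

Averaged over independent uniform indices, every algorithm earns $T/(d+1)$. For some fixed sequence it therefore earns at most this much. On that sequence,
$$\mathcal R_T-\Big(1-\frac1{a\xi}\Big)\mathrm{OPT}\ge T\Big(\frac{1-\theta}{a(1+2\theta)}-\frac1{d+1}\Big).$$
The coefficient of $T$ is positive for small $\theta$. ∎

### B.2. Proof of Proposition 5.2

Let $\mathcal X=[-1,1]$, $f_t(x)=1+(-1)^tx$ and $g_t(x)=\frac12-x$, with $x^\circ=0$ and $T$ even. The decisions $(-1)^t$ are feasible, so $\mathrm{OPT}=2T$. For odd $t$, the pair of periods $t,t+1$ earns $2+x_{t+1}-x_t\le4$.

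For odd $t\le\tau$, the function $h_t$ is decreasing. The two equally likely values of $\nabla_t$ are $h_t(\tilde x_t+\rho)/\rho$ and $-h_t(\tilde x_t-\rho)/\rho$, and their sum is negative. So $\nabla_t\le0$ with conditional probability at least $1/2$.

On that event no expert moves to the right. Each normalized weight changes by a factor $1+o(1)$, because $\epsilon|\nabla_t|=\mathcal O(T^{-1/4})$. Hence $x_{t+1}\le x_t+o(1)$, unless $t=\tau$.

The exception $t=\tau$ affects at most one pair, and every pair after the stop earns $2$. The expected total conversion is thus at most $(3+o(1))T/2$. ∎

### B.3. Proof of Proposition 5.3

For $q=1$ the comparator of Lemma 4.4 is constant. By Appendix A.6, it therefore suffices to prove Lemma 4.6(2) for this algorithm. The argument is the standard one [9, 17, 19].

Write $P=P(y)$, $y'_t=(1-\alpha)y_t$ and $\Gamma=dH/\rho=\mathcal O(T^{1/4})$, so that $\|\nabla_t\|\le\Gamma$. The expert losses $\nabla_t^\top(\tilde x_t-\tilde x^i_t)$ have weighted mean zero and absolute value at most $\Gamma D$. The calculation behind (8) gives, for every $i$,
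$$\sum_{t\le\tau}\nabla_t^\top(\tilde x_t^i-\tilde x_t)\le\frac{\log(N+1)}\epsilon+\epsilon T\Gamma^2D^2=\mathcal O(T^{3/4}).$$

Next apply the projection inequality of Appendix A.2 to $\|\tilde x_t^i-y'_t\|^2$. Moving the comparator changes this quantity by at most $2D\|y_{t+1}-y_t\|$, so
$$\sum_{t\le\tau}\nabla_t^\top(y'_t-\tilde x_t^i)\le\frac{D^2+2DP}{2\gamma_i}+\frac{\gamma_iT\Gamma^2}2 .$$
Since $0\le P\le DT$, some $\gamma_i$ is within a factor $2$ of $K^{-1/6}T^{-3/4}\sqrt{1+P}$. Adding the two bounds for this $i$ gives
$$\sum_{t\le\tau}\nabla_t^\top(y'_t-\tilde x_t)\le\mathcal O\big(T^{3/4}\sqrt{1+P}\big).$$

Let $\bar h_t(x)$ be the average of $h_t$ over the ball of radius $\rho$ about $x$. By the choice of $\alpha$, it is defined on a neighborhood of $(1-\alpha)\mathcal X$. It is concave and within $\mathcal O(\rho)$ of $h_t$. The divergence theorem gives $\nabla\bar h_t(x)=(d/\rho)\,\mathbb E[h_t(x+\rho u)u]$ for $u$ uniform on the unit sphere [9, Lemma 2.1].

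So $\nabla_t$ has conditional mean $\nabla\bar h_t(\tilde x_t)$, and concavity yields
$$\mathbb E\sum_{t\le\tau}\big(\bar h_t(y'_t)-\bar h_t(\tilde x_t)\big)\le\mathcal O\big(T^{3/4}\sqrt{1+P}\big).$$
Replacing $\bar h_t,y'_t,\tilde x_t$ by $h_t,y_t,x_t$ costs $\mathcal O((\rho+\alpha)T)=\mathcal O(T^{3/4})$. ∎
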